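\documentclass[a4paper,notitlepage,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{pb}{Problem}
\newtheorem{rel}{Relaxation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\len}{len}

\begin{document}

\title{Greedy Policy Iteration takes $o(k^n)$ steps\\ for every fixed number $n\ge2$ of states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\setlength{\parindent}{0pt}
\setlength{\parskip}{1ex plus 0.5ex minus 0.2ex}

\begin{abstract}
Greedy Policy Iteration (PI) solves a Markov Decision Process (MDP) by repeatedly switching every improvable state to some improving action. With $n$ states and $k$ actions per state, the known upper bounds on its number of steps have order $k^n/n$. For a given number of states, they allow it to visit a constant fraction of all policies. We show that it cannot do so: for every fixed $n\ge2$, Greedy PI takes $o(k^n)$ steps as $k\to\infty$, on discounted MDPs and on terminating total-reward MDPs. The proof gives no explicit rate. It rests on a geometric theorem: in every fixed dimension $d\ge2$, a monotone path in a generic arrangement of $N$ hyperplanes makes $o(N^d)$ turns. The exponent $d$ cannot be lowered. We also show that the usual combinatorial relaxations cannot give our bound. There are arrangements of $N$ pseudolines with a monotone path of $\Omega(N^2)$ turns, so that with two states Greedy PI can take $\Omega(k^2)$ steps on an acyclic unique sink orientation satisfying the Holt--Klee condition.
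\end{abstract}

\section{Introduction}

A Markov Decision Process (MDP) describes a system with $n$ states, in each of which a controller picks one of at most $k$ actions. The action determines a reward and the distribution of the next state. A policy fixes one action per state, and the goal is to find one that maximizes the long-run reward from every state~\cite{Put94}. Policy Iteration (PI) searches the at most $k^n$ policies by evaluating the current one and replacing some of its actions by improving ones. Its greedy version makes a replacement in every state where this is possible.

Greedy PI can need exponentially many steps in $n$~\cite{Fea10,HDJ12}, even on deterministic MDPs~\cite{ZY26}. Lower bounds that grow with $k$ were studied for several variants of PI in~\cite{ACD20}. In the other direction, Mansour and Singh~\cite{MS99} bounded the number of steps by $O(k^n/n)$. Hollanders, Gerencs\'er, Delvenne and Jungers~\cite{HGDJ14} lowered the constant to $\frac{k}{k-1}+o(1)$ for fixed $k$ and large $n$. They also showed that the properties used in these proofs admit abstract runs of length at least $k^n/(n+1)$. They asked which further structure could give a smaller bound, and pointed to Acyclic Unique Sink Orientations (AUSOs) of grids, possibly with the Holt--Klee condition.

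We obtain a bound of smaller order when the number of actions grows. Theorem~\ref{thm:PI} states that for every fixed $n\ge2$, Greedy PI takes $o(k^n)$ steps as $k\to\infty$. It holds for discounted and for terminating total-reward MDPs, uniformly in all numerical data and whichever improving actions are selected. It gives no explicit rate, and it does not improve the bound for fixed $k$ and large $n$.

The structure that we use is the linearity of the Bellman equations. In Section~\ref{sec:relax}, we turn a run of PI into a monotone path in an arrangement of hyperplanes, with a turn for every step that switches two or more states. How often such a path can turn is a classical question for $N$ lines in the plane~\cite{EG89}. Work of Matou\v{s}ek~\cite{Mat91}, Radoi\v{c}i\'c and T\'oth~\cite{RT03}, and Balogh, Regev, Smyth, Steiger and Szegedy~\cite{BRS04} raised the lower bound there to $N^2/C^{\sqrt{\log N}}$, against quadratic upper bounds. Theorem~\ref{thm:turns} gives the bound $o(N^d)$ for generic arrangements in every fixed dimension $d\ge2$. We prepare its proof in Sections~\ref{sec:limit} and~\ref{sec:rigid} and complete it in Section~\ref{sec:main}.

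In Section~\ref{sec:tight}, we show that linearity is needed. We construct arrangements of $N$ pseudolines with a monotone path of $\Omega(N^2)$ turns, which is the optimal order and improves Matou\v{s}ek's $\Omega(N^2/\log N)$~\cite{Mat91}. Consequently, already with two states, the longest runs on Holt--Klee AUSOs are asymptotically longer than those on MDPs.

\section{Problem statement}

\begin{defi}[Markov Decision Process]
Each state $s\in\{1,\dots,n\}$ has at most $k$ \emph{actions}. An action $a$ has a reward $r_a$ and a nonnegative row vector $p_a\in\R^n$. A \emph{policy} $\pi$ selects one action per state, hence a reward vector $r^\pi$ and a matrix $P^\pi$. We assume that every $P^\pi$ has spectral radius less than one. The \emph{value} of $\pi$ is the solution $v^\pi$ of $v=r^\pi+P^\pi v$.
\end{defi}

This covers discounted MDPs, with the discount factor absorbed into $p_a$, and total-reward MDPs in which every policy terminates.

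\begin{defi}[Greedy Policy Iteration]
An action $a$ of state $s$ is \emph{improving} at $\pi$ if $r_a+p_av^\pi>v^\pi(s)$. The state $s$ is then \emph{improvable}. As in~\cite{HGDJ14}, a step of \emph{Greedy PI} switches every improvable state to an arbitrary improving action. The policies visited in a run form a \emph{PI-sequence}.
\end{defi}

\begin{pb}\label{pb}
Find the maximum length $m(n,k)$ of a PI-sequence.
\end{pb}

We need two known properties. The first one does not require the step to be greedy.

\begin{prop}[Propositions 4 and 5 in~\cite{HGDJ14}]\label{prop:known}\
\begin{enumerate}[(a)]
\item If $\pi'$ is obtained from $\pi$ by switching some states to improving actions, these switches can be made one at a time in an order along which the value never decreases.
\item A PI-sequence contains at most $n(k-1)$ policies with exactly one improvable state.
\end{enumerate}
\end{prop}

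\section{A geometric relaxation of the problem}\label{sec:relax}

\begin{defi}[Monotone path]
Fix a linear function on $\R^d$, called \emph{time}. An arrangement of $N>d$ hyperplanes is \emph{generic} if any $d$ of them meet in exactly one point and these $\binom Nd$ \emph{vertices} have distinct times. Its \emph{lines} and \emph{planes} are the intersections of $d-1$ and of $d-2$ hyperplanes. A \emph{monotone path} goes from vertex to vertex along lines, with increasing time. Its maximal straight pieces are its \emph{legs}, and consecutive legs meet at a \emph{turn}.
\end{defi}

\begin{rel}
Find the maximum number $\tau_d(N)$ of turns of a monotone path in a generic arrangement of at most $N$ hyperplanes in $\R^d$.
\end{rel}

\begin{prop}\label{prop:reduction}
For $n,k\ge2$, we have $m(n,k)\le\tau_n(nk)+n(k-1)+1$.
\begin{proof}
Take a PI-sequence. To each action $a$ of a state $s$, associate the hyperplane $v(s)=r_a+p_av$ of $\R^n$, and let time be $\sum_sv(s)$. Perturb all $r_a$ and $p_a$ slightly, keeping $p_a\ge0$, so that the arrangement is generic. The spectral radii stay below one, and every switch made in the sequence stays improving.

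The value of a policy is now a vertex, and two policies that differ in one state give two vertices of a line. Proposition~\ref{prop:known}(a) refines the sequence into a monotone path. Consecutive switches in different states follow different lines, so each step that switches at least two states contains a turn. The other steps are counted by Proposition~\ref{prop:known}(b), applied to the original MDP.
\end{proof}
\end{prop}

\section{Arrangements in the limit}\label{sec:limit}

We will bound $\tau_d$ by contradiction. Throughout Sections~\ref{sec:limit} and~\ref{sec:rigid}, we fix $d\ge2$ and a sequence of generic arrangements with $N\to\infty$, each with a monotone path, and we study its ultraproduct. This is an arrangement over the hyperreal numbers, in which the statements of elementary geometry remain true. See~\cite{ES12} for this way of taking limits in combinatorics.

We write $a\approx b$ if $a-b$ is infinitesimal. Limits refer to standard parts, so $a_i\to a$ means that the standard part of $a_i-a$ tends to $0$. Indices and the letters $C,L,M,R$ denote ordinary finite numbers.

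A \emph{flag} is a vertex with an ordering of its $d$ hyperplanes. It singles out a line and a plane, given by the first $d-1$ and the first $d-2$ hyperplanes. The normalized counting measures induce the Loeb probability measure on flags~\cite{Loe75}. Three operations are bijections at the finite level, and hence preserve it: reordering the hyperplanes, moving to the next vertex on the line, and moving to the next vertex in time. The last two are defined cyclically, and the wrap-around concerns a null set.

\begin{defi}[Tracks, sheets and epochs]
A \emph{track} consists of the vertices of a line that are finitely many steps from a given one. A \emph{sheet} consists of the vertices of a plane that can be reached from a given one in finitely many steps along lines of that plane. An \emph{epoch} consists of the vertices that are finitely many places from a given one in the time order. A hyperplane \emph{crosses} a track if it meets its line in exactly one point, and this point is on the track.
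\end{defi}

Tracks and epochs are indexed by $\Z$. Birkhoff's ergodic theorem gives the following recurrence principle.

\begin{quote}
(R) If a flag lies in a measurable set $E$, then almost surely $E$ has positive density in both directions along its track, and also along its epoch. In particular, a measurable function with values in $[-\infty,\infty]$ that is monotone along a track is constant on it.
\end{quote}

We use only countably many sets $E$, all obtained by countable operations from conditions on the finite arrangements. We discard a null set that is invariant under the three operations. We may then assume that (R), and every other almost sure statement below, holds at every flag.

We identify the points of a line with their times. The first lemma describes how these times are spaced.

\begin{lem}\label{lem:ends}
The sequence of times $(p_i)_{i\in\Z}$ of a track or an epoch is of exactly one of three kinds.
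\begin{itemize}
\item \emph{Additive}: $|p_i-p|/|q-p|\to\infty$ as $i\to\pm\infty$, for all terms $p\ne q$.
\item \emph{Expanding}: there is a \emph{pole} $z$ below all terms such that, for every term $p$, the ratio $(p_i-z)/(p-z)$ tends to $0$ as $i\to-\infty$ and to $\infty$ as $i\to+\infty$.
\item \emph{Contracting}: expanding after time is reversed.
\end{itemize}
\begin{proof}
Call the gap $[p_i,p_{i+1}]$ \emph{$C$-dominant} if $p_i-p_j\le C(p_{i+1}-p_i)$ for all $j<i$. If there is such a gap, then by (R) there are infinitely many in both directions. Consider the conditions $z<p_j$ for all $j$, and $p_i-z\le C(p_{i+1}-p_i)$ for all $C$-dominant gaps. Any finite number of them is met by a very early term. By countable saturation of the ultraproduct, some $z$ meets them all. The distance to $z$ grows by a factor of at least $1+1/C$ across each $C$-dominant gap, so the sequence is expanding.

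A dominant gap for reversed time makes the sequence contracting. If there is no dominant gap of either sort, then considering the largest gap between $p$ and $q$ shows that the sequence is additive. The three kinds clearly exclude each other.
\end{proof}
\end{lem}

We call the last two kinds \emph{geometric}. For terms $p,q$ and a time $a$, put
\[
\theta_a(p,q)=\log\left|\frac{q-a}{p-a}\right|.
\]
By Lemma~\ref{lem:ends}, $\theta_{p_i}(p,q)$ has limits $\theta_\pm(p,q)$ as $i\to\pm\infty$, defined up to infinitesimals. In the additive case both are $0$. In the geometric case one is $0$ and the other is $\theta_z(p,q)$. Let $\ell=|\theta_--\theta_+|$, which adds up over consecutive segments.

If $\phi_-$ and $\phi_+$ are affine functions on the line of a track and $\psi=\log|\phi_-/\phi_+|$, then
\begin{equation}\label{eq:hilbert}
|\psi(q)-\psi(p)|\to\ell(p,q)
\end{equation}
as the zeros of $\phi_-$ and $\phi_+$ move to opposite ends of the track. Thus $\ell$ is a limit of Hilbert distances, and comparisons between its values are measurable. We define the \emph{length} $\len(p,q)$ to be $|q-p|$ in the additive case and $\ell(p,q)$ in the geometric case.

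We next show that, as far as the order of crossings is concerned, a sheet resembles a real affine plane at large scales. Each of its tracks will receive a nonzero \emph{velocity} $V\in\R^2$. The \emph{direction} of the track is the line $\R V$. Two tracks of the sheet with the same direction are \emph{parallel}. A direction is \emph{loose} if it is a limit from both sides of other directions of the sheet, and \emph{tight} otherwise.

A \emph{model} is a finite set of lines in $\R^2$ whose directions occur in the sheet. Some of its lines through the origin may be assigned in advance to given tracks with those directions.

\begin{lem}\label{lem:model}
Velocities can be defined measurably so that the following holds in every sheet.
\begin{enumerate}[(a)]
\item No line carries two tracks of the sheet. Two tracks cross if and only if they are not parallel.
\item Let a track $r$ of tight direction cross a track $b$. Each of our measurable properties of this crossing is shared by the crossings of $b$ with infinitely many parallels of $r$, on both sides.
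\item Given a model and $\varepsilon>0$, for every large $R$ its remaining lines can be assigned to tracks as follows. Distinct crossing points on a model line correspond to crossings in the same order on its track. Lines of tight direction get tracks of exactly that direction. On a track assigned in advance, the crossing corresponding to the point $tV$ has index within $\varepsilon R$ of $tR$.
\end{enumerate}
\begin{proof}
We redraw the plane through its rhombic tiling~\cite{Eln97}. Use time as abscissa, and give each line $m$ the vector $e_m=(1,\sigma_m)$, where $N\sigma_m$ is the rank of its slope. Concatenating these vectors in the order in which a vertical meets the lines, from top to bottom, gives the graph of a function. When the vertical passes the vertex $m\cap m'$, the graph rises across a parallelogram of area $|\sigma_m-\sigma_{m'}|$. These parallelograms have disjoint interiors. Draw $m$ as the polygonal curve through the midpoints of the successive copies of $e_m$. Two curves meet only at the center of their common parallelogram.

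At the vertex $m\cap m'$, the curve of $m$ advances by $\pm e_{m'}$, and $\det(e_m,\cdot)$ increases by the area of the parallelogram. This area is almost surely not infinitesimal. By Birkhoff's theorem, the standard part of the displacement after $i$ vertices is $iV+o(|i|)$ for some $V$, and the mean area is positive. Hence $V\ne0$. Also, two tracks of one line are drawn infinitely far apart, so they lie in different sheets. By Egorov's theorem, we can cover the flags by countably many \emph{uniform sets}, on each of which these averages converge uniformly and the mean area is bounded away from zero.

(a) Curves with different directions must intersect. Suppose that $b$ is crossed by a track with the same direction. By (R), its next $R$ vertices include $\Omega(R)$ crossings with such tracks, all from one uniform set. The next $R$ parallelograms on each of these have total area $\Omega(R)$. A parallelogram is counted at most twice, so together they cover area $\Omega(R^2)$. But they lie in a strip of length $O(R)$ and width $o(R)$, which is a contradiction.

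(b) For some rational $\eta>0$, the direction of $r$ is bordered on one side by an open arc of length $\eta$ that contains no direction of the sheet. Apply (R) along $b$, adding two conditions to the given property: the direction is bordered in this way, and it lies in a fixed rational arc shorter than $\eta$. Only one direction of the sheet meets both conditions.

(c) Take a track $r$ with the direction of a model line, and a track $b$ crossing it. Apply (R) along $b$ to the tracks that lie in the same uniform set as $r$ and whose directions lie in a short arc around that of $r$. If the direction is tight, add the conditions used in (b). These tracks have positive density, so one of them crosses $b$ within $o(R)$ of any prescribed multiple of $R$.

Scale the drawing by $1/R$ about a vertex of the sheet. We obtain curves that are as close as we wish to the model lines, on any fixed disc, and that are traversed at asymptotically constant speeds. The claims follow.
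\end{proof}
\end{lem}

The lines carrying two parallel tracks do meet, but outside the sheet. We now locate this point. We use the same letter for a track and for an affine function on the plane that vanishes on it.

\begin{lem}\label{lem:walls}
Let $r$ be a track of a sheet.
\begin{enumerate}[(a)]
\item If the line of a parallel $r'$ meets the line of $r$ at time $a$, then $\theta_a\approx\theta_+$ on all pairs of vertices of $r$, or $\theta_a\approx\theta_-$ on all pairs. We say that $r'$ \emph{meets $r$ at that end}.
\item Fix vertices $p,q$ of $r$ and finitely many tracks of the sheet crossing $r$. There is a sequence of pairs of tracks $(r_-,r_+)$, called \emph{walls}, whose crossings with each of the given tracks move to its two opposite ends, and such that $\psi=\log|r_-/r_+|$ satisfies $\psi(q)-\psi(p)\to0$. If the direction of $r$ is tight, the walls can be taken parallel to $r$, with $\psi$ constant on $r$ up to infinitesimals.
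\end{enumerate}
\begin{proof}
(a) For additive $r$, this holds because $a$ lies beyond the track. Let $r$ be geometric with pole $z$. A track stays on one side of the line of each of its parallels. The parallels of $r$ therefore occur in the same order on every crossing track, and we can specify $r'$ by its position relative to $r$ in this order. So the standard part of $|a-z|/|p_i-z|$ is a measurable function of the flag at the $i$th vertex of $r$. It is monotone in $i$, hence constant by (R). Since $r$ is geometric, the constant is $0$ or $\infty$, which gives the claim.

(b) If the walls meet the line of $r$ at times $a_-$ and $a_+$, then $\psi(q)-\psi(p)=\theta_{a_-}(p,q)-\theta_{a_+}(p,q)$.

Suppose that the direction of $r$ is loose. Take a model in which two lines, slightly tilted from $r$ in opposite ways, cross $r$ on the same side of the origin. As $R\to\infty$, both $a_-$ and $a_+$ move to the same end of $r$, as required.

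Suppose that the direction is tight. We are done if $r$ is additive, or if some end of $r$ is met by infinitely many parallels from each side. Otherwise, for some $C$, all parallels more than $C$ places away on one side meet $r$ at one end, and all those on the other side meet it at the other end. By Lemma~\ref{lem:model}(b), there are parallels $r_1$ and $r_2$ with the same property, more than $C$ places from $r$ on opposite sides.

Take tracks $g$ and $b$ that cut from $r$ a segment on which $\ell$ is not infinitesimal. For parallels $r',r''$ in this direction, let $f(r',r'')$ be the value of $\log|b/g|$ at the point where their lines meet. The function $f$ is symmetric. If that point has time $a$, then
\begin{equation}\label{eq:f}
f(r',r'')=c(r')+\theta_a(r'\cap g,\;r'\cap b),
\end{equation}
where $c(r')$ does not depend on $r''$. Applying this on $r_1$ and then on $r_2$ gives $f(r,r_1)\approx f(r_1,r_2)\approx f(r,r_2)$. Applying it on $r$ shows that the first and last values differ by the length of the chosen segment. This is a contradiction.
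\end{proof}
\end{lem}

\section{Three directions force rigidity}\label{sec:rigid}

\begin{defi}[Rich and plain]
A sheet is \emph{rich} if it has at least three directions. Otherwise it is a \emph{grid}. A track is \emph{rich} if it lies in some rich sheet, and \emph{plain} otherwise.
\end{defi}

The lines of a grid can be spaced arbitrarily. In a rich sheet, we show that they are spaced almost evenly, on a linear or on a logarithmic scale. The classical statement of this type is the theorem of Graf and Sauer on triangular nets of straight lines~\cite{GS24}, which requires exact triple incidences. For a real interval $I$, we write $g[I]$ for the segment spanned by the vertices of $g$ with indices in $I$.

\begin{lem}\label{lem:rich}
The following holds in a rich sheet.
\begin{enumerate}[(a)]
\item The three sides of a triangle of tracks have the same $\ell$. The tracks are all additive or all geometric.
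\item Every track $g$ has a segment whose length $u$, called a \emph{unit}, satisfies
\[
\len g[-R,R]\le R^{1.1}u\ \text{ for all large }R,\qquad \frac{\len g[0,R]}{u}\to\infty,\qquad\frac{\len g[-R,0]}{u}\to\infty .
\]
If $g$ is geometric, then $u$ is not infinitesimal.
\end{enumerate}
\begin{proof}
(a) Let $pqw$ be a triangle. Take walls for the track through $p$ and $q$, with respect to the other two sides. Since $\psi(q)-\psi(p)\to0$, equation~\eqref{eq:hilbert} gives $\ell(p,w)=\ell(q,w)$. Any two crossing tracks form arbitrarily large triangles with tracks of other directions, by Lemma~\ref{lem:model}(c). So if one of them is geometric, the other is too.

(b) We prove that for compact real intervals with $|I'|<|I|$,
\begin{equation}\label{eq:translate}
\len g[RI']\le2\len g[RI]\qquad\text{for all large }R.
\end{equation}
It suffices to treat disjoint intervals, with a factor $\approx1$ in place of $2$. The general case then follows by passing through a third interval.

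\textbf{The configuration.} In a model, parametrize $g$ by its velocity and choose two other directions. Draw lines $r_1,r_2$ of the first direction through points $p_1,p_2$ of $g$ just inside $I$. Draw lines $b_1,b_2$ of the second direction through points $p'_1,p'_2$ of $g$ just outside $I'$. In both pairs, index $1$ marks the point that is farther in the direction from $I$ to $I'$. Let $g'$ be parallel to $g$, and put $q_i=r_i\cap g'$ and $q'_i=b_i\cap g'$.

Projecting from $g$ to $g'$ in the first direction and back in the second is a translation, proportional to the offset of $g'$. We choose this offset so that $[q'_1,q'_2]$ lies strictly inside $[q_1,q_2]$. Whenever the direction concerned is loose, we then tilt $r_2$, $b_2$ or $g'$ slightly, so that respectively
\begin{itemize}
\item $q_2$ lies between $p_2$ and $a=r_1\cap r_2$;
\item $p'_2$ lies between $q'_2$ and $c=b_1\cap b_2$;
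\item $o=g\cap g'$ lies far beyond $I'$, as seen from $I$.
\end{itemize}
Realize this model by Lemma~\ref{lem:model}(c), keeping the notation. For tight directions, $a$, $c$ or $o$ is the meeting point of the lines of two parallel tracks.

\textbf{Additive sheets.} Menelaus' theorem, applied in the triangles $op_2q_2$ and $oq'_2p'_2$, gives
\[
\frac{|q_1q_2|}{|p_1p_2|}=\frac{|q_2a|}{|p_2a|}\cdot\frac{|q_1o|}{|p_1o|},
\qquad
\frac{|p'_1p'_2|}{|q'_1q'_2|}=\frac{|p'_2c|}{|q'_2c|}\cdot\frac{|p'_1o|}{|q'_1o|}.
\]
Since $|q'_1q'_2|\le|q_1q_2|$, we obtain
\[
\frac{|p'_1p'_2|}{|p_1p_2|}\le\frac{|q_2a|}{|p_2a|}\cdot\frac{|p'_2c|}{|q'_2c|}\cdot\frac{|q_1o|}{|q'_1o|}\cdot\frac{|p'_1o|}{|p_1o|}.
\]
A factor belonging to a loose direction is at most $1$, because of the tilt. A factor belonging to a tight direction is $\approx1$, because the meeting point lies beyond an additive track. This proves~\eqref{eq:translate}.

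\textbf{Geometric sheets.} Part (a) has the following consequence.
\begin{quote}
($*$) Let two tracks cross at $w$, and let two further tracks cut a segment from each. If $w$ lies in both segments or in neither, the segments have equal length.
\end{quote}
Indeed, both lengths are the sum, or both are the difference, of the side lengths of the same two triangles. Using $b_1$ as an intermediate track, ($*$) gives $\ell(p_1,p_2)=\ell(q_1,q_2)$. Using $r_1$, it gives $\ell(q'_1,q'_2)=\ell(p'_1,p'_2)$. This again proves~\eqref{eq:translate}.

\textbf{Conclusion.} Fix an integer $M$ with $4M\le M^{1.05}$. Covering $[-M,M]$ by unit intervals, we get $\len g[-MR,MR]\le4M\len g[-R,R]$ for all $R\ge R_0$. Iterating gives the upper bound, with $u=\len g[-R_0,R_0]$ and $R_0$ large. Finally, \eqref{eq:translate} gives any number of disjoint segments of length at least $u/2$ on each side of the origin.
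\end{proof}
\end{lem}

A plain track behaves like one factor of a product. Its \emph{stack} is the ordered set of hyperplanes that cross it.

\begin{lem}\label{lem:plain}
Let $\lambda$ be a plain track. Every vertex reachable from $\lambda$ by a finite walk along tracks lies on exactly one track crossed by hyperplanes of its stack. That track is plain and has the same stack, up to reversing the order.
\begin{proof}
Any two tracks at a vertex $y$ span a sheet, and every other track of that sheet crosses at least one of them. Hence a track at $y$ is plain if and only if no hyperplane crosses both it and another track at $y$. This gives the claim at the vertices of $\lambda$.

Now move from $y\in\lambda$ to a vertex $y'$ along another track $\mu$. The sheet of $\lambda$ and $\mu$ is a grid, so its track $\lambda'\ne\mu$ at $y'$ has the same stack as $\lambda$. Every further track at $y'$ lies in a sheet spanned at $y$ by $\mu$ and a track $\nu\ne\lambda$. No hyperplane of the stack crosses $\mu$ or $\nu$, so none crosses a track of this sheet. Thus $\lambda'$ is plain, and we continue by induction.
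\end{proof}
\end{lem}

We can now compare lengths on different rich tracks. A segment of a rich track is \emph{negligible} if its length is an infinitesimal multiple of the unit. Two rich tracks are \emph{alike} if both are additive, or if both are geometric and each unit is at most a finite multiple of the other. Segments of two additive tracks \emph{match} if both or neither are negligible. Segments of two alike geometric tracks \emph{match} if their lengths differ by an infinitesimal multiple of the unit.

\begin{lem}[Transport]\label{lem:transport}
In any sheet, let the tracks $g$ and $b$ cross the track $r$, and let $g$ be rich. Then $b$ is rich, and $g$ and $b$ are alike. Moreover:
\begin{enumerate}[(a)]
\item if $g$ and $b$ cross at $w$, their segments from $w$ to $r$ match;
\item if $r'$ is parallel to $r$, the segments of $g$ and $b$ between $r$ and $r'$ match.
\end{enumerate}
\begin{proof}
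In a rich sheet we may assume that $g$ and $b$ cross, by passing through a track of a third direction.

\textbf{Rich geometric sheets.} The tracks are alike because they form arbitrarily large triangles, whose sides have equal lengths. Part (a) is Lemma~\ref{lem:rich}(a), and part (b) is ($*$).

\textbf{Rich additive sheets.} Lengths on $g$ and on $b$ are proportional to differences of the affine function $r$. We claim that for every vertex $y$ of $b$, some vertex $y'$ of $g$ satisfies $|r(y)|\le2|r(y')|$.

Take a track $\tilde r$ that crosses $b$ beyond $y$, and let $y'=\tilde r\cap g$. If the direction of $r$ is tight, take $\tilde r$ parallel to $r$. The function $r$ then vanishes beyond the additive track $\tilde r$, so its values on $\tilde r$ have ratios $\approx1$. If the direction is loose, use Lemma~\ref{lem:model}(c) to tilt $\tilde r$ so that $\tilde r\cap b$ lies between $y'$ and $\tilde r\cap r$. The claim follows in both cases.

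By the claim and symmetry, a value of $r$ is negligible on $g$ exactly when it is negligible on $b$. This gives (a). It also gives (b), since $r(r'\cap g)/r(r'\cap b)\approx1$.

\textbf{Grids.} Both directions are tight. All tracks crossing $r$ are rich, since otherwise Lemma~\ref{lem:plain} would make $g$ plain. Take walls for $r$. With $f$ as in~\eqref{eq:f}, every parallel $\tilde r$ between the walls satisfies
\[
\psi(\tilde r\cap b)-\psi(\tilde r\cap g)=f(\tilde r,r_-)-f(\tilde r,r_+).
\]
Up to an infinitesimal, the right side depends on $\tilde r$ only through the ends at which it meets $r_-$ and $r_+$. This divides the parallels into at most four classes, which do not depend on $g$ or $b$.

Suppose that $g$ is geometric, and choose five parallels of $r$ at least a unit apart on $g$. Two of them lie in the same class for infinitely many pairs of walls. By~\eqref{eq:hilbert}, these two cut segments with the same value $u^*$ of $\ell$ from all tracks crossing $r$. Hence $b$ is geometric, and the unit of $g$ is at most a finite multiple of that of $b$. By symmetry, all tracks crossing $r$ are alike, whichever kind $g$ is.

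It remains to prove (b). Let $(g_i)$ be the successive tracks crossing $r$. The function $\psi$ is monotone on $r'$, and constant on $r$ up to infinitesimals. So $h_i=|\psi(r'\cap g_i)-\psi(r\cap g_i)|$ is monotone in $i$, up to infinitesimals.

In the geometric case, letting the walls recede shows that the standard part of $\ell(r\cap g_i,r'\cap g_i)/u^*$ is monotone. It is measurable, since the parallels involved are specified by their positions relative to $r$. By (R), it is constant.

In the additive case, the segment on $g_i$ is negligible if and only if $h_i$ is infinitesimal, once the walls are far enough. If it is negligible on $g$, then by (R) it is negligible on tracks $g_i$ on both sides of $b$. By monotonicity, it is negligible on $b$.
\end{proof}
\end{lem}

A track is \emph{slow} if it is contained in one epoch, and \emph{fast} otherwise. By (R), a fast track leaves each epoch that it meets in both directions. It therefore has finitely many vertices in that epoch, and it has vertices before and after it.

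\begin{lem}\label{lem:growth}
Let $\lambda$ be a slow rich track, and let $y$ be a vertex of its epoch. For all large $L$, at least $L^{3/4}$ vertices of $\lambda$ are within $L$ places of $y$ in the time order.
\begin{proof}
The track extends to both ends of its epoch, so the two are of the same kind and define the same length. Let $w_i$ be the lengths of the successive gaps of an epoch. Let $E_L$ be the set of positions $i$ with $\sum_{|j-i|\le L}w_j<L^{0.95}w_i$. Among any $L$ consecutive positions, at most $L^{0.95}$ lie in $E_L$, so $E_L$ has measure at most $L^{-0.05}$. Apply the Borel--Cantelli lemma along the powers of two. Almost surely, each position $i$ satisfies
\[
\sum_{|j-i|\le L}w_j\ge L^{0.9}w_i\qquad\text{for all large }L.
\]
Take for $i$ the longest gap inside a unit segment of $\lambda$, so that $u/w_i$ is finite. By Lemma~\ref{lem:rich}(b), the segment $\lambda[-L^{0.8},L^{0.8}]$ has length at most $L^{0.88}u$, which is less than the sum above. So one of its two halves lies within $L+O(1)$ places of $y$. The claim follows.
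\end{proof}
\end{lem}

\section{Main result: an $o(k^n)$ upper bound on PI}\label{sec:main}

\begin{thm}\label{thm:turns}
For every fixed $d\ge2$, we have $\tau_d(N)=o(N^d)$ as $N\to\infty$.
\begin{proof}
Otherwise we can choose the arrangements and paths of Section~\ref{sec:limit} so that the turns have positive measure. Fix an epoch containing a turn. By (R), the path has a two-sided infinite sequence of legs in this epoch, and any measurable sort of leg that occurs has positive density in the time order. We say that a leg is plain, rich, slow or fast if its track is. We show in turn that no leg is plain, that some leg is slow, and that no leg is slow.

\textbf{No leg is plain.} We first observe that if two parallel tracks cross a third track of their sheet within the epoch, then they cross it towards the same side. Otherwise their lines would meet at a time between the two crossings. That vertex would be in the epoch, hence on both tracks.

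Consider the stack of a plain leg. By Lemma~\ref{lem:plain}, each edge of the path is either \emph{inner}, lying in a hyperplane of the stack, or \emph{transverse}, joining two consecutive hyperplanes of the stack. The plain tracks of this stack at the two ends of an inner edge are parallel. By the observation, the path therefore always moves through the stack in the same direction.

Suppose that an inner edge $pq$ is followed by a transverse edge $qw$. They span a grid. Let $q'$ be the fourth corner of the cell $pqw$. The observation, applied to the tracks of $pq'$ and $qw$, shows that $q'$ is later than $p$. Applied to the tracks of $pq$ and $q'w$, it shows that $q'$ is earlier than $w$. So we may exchange the two edges and keep a monotone path with the same endpoints.

Take a piece of the path with $M$ transverse legs. Up to the end of the $j$th one, it has at least $j-1$ inner edges. Exchanging them all to the end produces $j$ distinct vertices in the hyperplane of the stack where that leg ends. These hyperplanes are distinct, and a vertex obtained in this way lies in only one of them. So at least $M^2/2$ vertices have times within the span of the piece.

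By Lemma~\ref{lem:plain}, at most $d$ stacks occur. If there were a plain leg, then a window of $L$ consecutive vertices of the epoch would contain $\Omega(L)$ transverse legs of one stack, and hence $\Omega(L^2)$ vertices. This is impossible, so all legs are rich.

\textbf{Some leg is slow.} Suppose that all legs are fast. We first bound their lengths. By Lemma~\ref{lem:ends}, in at least one direction the epoch extends beyond every finite multiple of the duration of a given leg. A fast track extends beyond the epoch, so every leg on an additive track is negligible.

Let $[p_0,q_0]$ be a non-negligible leg on an expanding track, with pole $z_0$ and unit $u$. The pole precedes the epoch, and $(q_0-z_0)/(q_0-p_0)$ is finite. So the epoch is expanding. In the same way, a non-negligible leg on a contracting track makes the epoch contracting. Reversing time if necessary, we may assume that all legs on contracting tracks are negligible.

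Let $w$ be a vertex of the track of $[p_0,q_0]$ that comes after the epoch. A later leg $[p,q]$ on an expanding track has its pole before $p_0$, so its length is at most $\log\frac{q-p_0}{p-p_0}$. Any finite number of these legs therefore has total length at most
\[
\log\frac{w-p_0}{q_0-p_0}\le\log\frac{w-z_0}{q_0-z_0}+\log\frac{q_0-z_0}{q_0-p_0},
\]
which is a finite multiple of $u$. Fix a turn $y_0$. We conclude that in each class of alike geometric tracks, the lengths of the legs after $y_0$ have partial sums bounded by a fixed finite multiple of the unit. This also holds, trivially, if all these legs are negligible.

Now consider a leg after $y_0$, and let $H$ be the hyperplane that crosses its track at its last vertex. We walk back from this vertex to $y_0$, one leg at a time. At the current vertex $y$, we maintain a \emph{witness}: a track through $y$ that is crossed by $H$, such that it and the track of the chosen leg are alike. In the additive case, its segment from $y$ to $H$ is negligible. In the geometric case, the length of this segment is at most the total length of the legs of that class traversed so far, plus a negligible amount.

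Suppose that we move from $y$ to $y'$ along a track $\mu$. If $\mu$ is the witness, it remains one. Otherwise $\mu$ and the witness span a sheet, in which $H$ determines a track $\nu$.
\begin{itemize}
\item If $\nu$ crosses $\mu$, then $\mu$ is a witness at $y$ by Lemma~\ref{lem:transport}(a), and hence also at $y'$.
\item If $\nu$ is equal or parallel to $\mu$, then the other track of the sheet at $y'$ is a witness, by Lemma~\ref{lem:transport} with $r=\mu$.
\end{itemize}
So $H$ crosses one of the $d$ tracks at $y_0$ within a bounded number of units of $y_0$, with a bound independent of $H$. By Lemma~\ref{lem:rich}(b), only finitely many hyperplanes do so. Every turn after $y_0$ is an intersection of such hyperplanes and hyperplanes through $y_0$. There would be only finitely many turns after $y_0$, which is a contradiction.

\textbf{No leg is slow.} Suppose that there are slow legs. A \emph{transfer} is the part of the path between two consecutive slow legs, and its \emph{pair} is the ordered pair of their tracks. Its own legs are fast, so finitely many hyperplanes cross their tracks within the epoch. Call a transfer \emph{$C$-good} if there are at most $C$ such hyperplanes, and both tracks of its pair satisfy Lemma~\ref{lem:growth} at its first vertex for all $L\ge C$. Every transfer is $C$-good for some $C$.

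Each vertex lies on $d$ tracks. So the $C$-good transfers in a window of $L$ vertices involve $O(L^{1/4})$ slow tracks, and hence $O(L^{1/2})$ pairs. Those that are the first or the last $C$-good transfer with their pair thus have density zero. By (R), there are none. Every pair therefore recurs infinitely often in both directions, with a fixed $C$. Since two lines meet at most once, every transfer contains a leg.

In particular, the path returns to a slow track. This gives a cycle $\lambda_1,\dots,\lambda_j,\lambda_{j+1}=\lambda_1$ in which each $(\lambda_i,\lambda_{i+1})$ is the pair of a transfer. Fix a time $x_0$ of the epoch. For each $i$, select one transfer with this pair before $x_0$ and one after it. Let $W$ be a finite window of the epoch containing all selected transfers.

Regard a hyperplane $H$ as an affine function, and let $h_i(x)$ be its value on the line of $\lambda_i$ at time $x$. We exclude the hyperplanes that
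\begin{itemize}
\item contain some $\lambda_i$, or cross it during $W$;
\item contain the track of a leg of a selected transfer, or cross it within the epoch;
\item have opposite signs on some $\lambda_i$ and $\lambda_{i+1}$ at all late times of the epoch.
\end{itemize}
This excludes finitely many hyperplanes. For the third item, note that such a hyperplane crosses a leg of every sufficiently late transfer with that pair, and infinitely many of these transfers are $C$-good.

Choose a remaining hyperplane $H$ that crosses $\lambda_1$ after $W$, with $h_1>0$ on $W$. Following the selected transfers, we see that all $h_i$ are positive on $W$. Also, $H$ is positive throughout the epoch on the lines of the legs of these transfers. All $h_i$ are eventually negative, so $h_i$ vanishes at a time $a_i$ of the epoch after $W$.

The function $H/(a_i-x)$ is constant on $\lambda_i$. On a line where $H$ equals the affine function $h(x)$, it equals $h(a_i)/(a_i-x)$ plus a constant. It therefore increases strictly along each leg of a selected transfer from $\lambda_i$ to $\lambda_{i+1}$. Hence $h_{i+1}>h_i$ at the time when that transfer ends. The transfers selected for $i$ end on both sides of $x_0$, and $h_{i+1}-h_i$ is affine. So $h_{i+1}(x_0)>h_i(x_0)$ for every $i$. This cannot hold around a cycle, and the proof is complete.
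\end{proof}
\end{thm}

\begin{thm}\label{thm:PI}
For every fixed $n\ge2$, we have $m(n,k)=o(k^n)$ as $k\to\infty$.
\begin{proof}
Combine Proposition~\ref{prop:reduction} with Theorem~\ref{thm:turns}, for $d=n$ and $N=nk$.
\end{proof}
\end{thm}

The same proof shows that, for fixed $n\ge2$, any variant of PI makes only $o(k^n)$ steps in which two or more states are switched.

\section{Lower bounds for lines and for pseudolines}\label{sec:tight}

We describe an arrangement of pseudolines by a wiring diagram. It consists of curves running from left to right, which exchange adjacent positions so that each pair crosses once. An arrangement of lines or pseudolines is \emph{red--blue} if its curves are colored so that every red curve crosses every blue one from below.

In such an arrangement, a policy is a crossing of a red and a blue curve. The improving actions are the red curves below it and the blue curves above it. This defines an AUSO of a two-dimensional grid that satisfies the Holt--Klee condition~\cite{FGT05}.

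For straight lines, it comes from an MDP. After an affine change of the ordinate, red slopes lie in $(0,1)$ and blue slopes in $(-1,0)$. Take $v(1)+v(2)$ as abscissa and $v(2)-v(1)$ as ordinate. Red lines then read $v(1)=r+p\,v(2)$ and blue lines read $v(2)=r+p\,v(1)$, with $0<p<1$.

\begin{lem}\label{lem:convert}
Suppose that a monotone path in a red--blue arrangement changes color $T$ times. If each curve is replaced by two close parallel copies, then Greedy PI can take at least $T-1$ steps.
\begin{proof}
Consider a red stretch between two color changes $(r,b)$ and $(r',b')$. Some curve $r^*$ used in the stretch passes weakly below its start and weakly above its end. To find it, begin with $r$. Whenever the path rises above the current candidate, replace the candidate by the curve that the path follows. That curve was below the old candidate at all earlier times.

The interior of the stretch is above $b$ and below $b'$, so $r^*$ meets $b$ before $b'$. Hence $(r,b)$, $(r^*,b)$, $(r^*,b')$, $(r',b')$ is a sequence of improving switches, of which the first and last may be void. Treat blue stretches symmetrically, and merge consecutive switches of the same color. We obtain at least $T-1$ improving switches of alternating colors.

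Name the copies of each curve $c^-$ and $c^+$, so that switching from $c^-$ to $c^+$ is improving. Replace a switch $(r,b)\to(r',b)$ by $(r^+,b^-)\to(r'^-,b^+)$, and a switch $(r,b)\to(r,b')$ by $(r^-,b^+)\to(r^+,b'^-)$. These steps fit together, and each of them switches both states to improving actions.
\end{proof}
\end{lem}

\begin{prop}\label{prop:lower}
We have $\tau_d(N)=N^{d-o(1)}$ for every fixed $d\ge2$, and $m(2,k)=k^{2-o(1)}$.
\begin{proof}
By~\cite{BRS04}, some arrangement of $N$ lines has a monotone path with $T=N^{2-o(1)}$ turns. A small perturbation makes it generic.

To raise the dimension, we use a deformed product~\cite{AZ99}. Add a coordinate $z$, which becomes the new time. Extend the old hyperplanes in that direction, and add the hyperplanes $z=j+(-1)^j\varepsilon x$ for $1\le j\le N$, where $x$ is the old time and $\varepsilon>0$ is small. The old path can be followed alternately backwards and forwards in these hyperplanes. After a perturbation, we get $\tau_{d+1}(2N)\ge N\tau_d(N)$.

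For the second claim, at least half of the $T$ turns join lines whose slope ranks differ by more than $T/(2N)$. Coloring the lines by a random threshold on the rank gives at least $T^2/(4N^2)$ color changes on average. Apply Lemma~\ref{lem:convert}.
\end{proof}
\end{prop}

Without straightness, both Theorems~\ref{thm:turns} and~\ref{thm:PI} fail.

\begin{thm}\label{thm:pseudo}
There are red--blue arrangements of $N$ pseudolines with a monotone path that changes color $\Omega(N^2)$ times. Hence Greedy PI can take $\Omega(k^2)$ steps on a Holt--Klee AUSO of the $k\times k$ grid.
\begin{proof}
Label the wires by nonzero integers, negative for blue and positive for red, and read the labels from top to bottom as a word. A \emph{swap} replaces adjacent letters $ab$ with $a<b$ by $ba$. In any sequence of swaps, two wires cross at most once. Such a sequence extends backwards to the increasing word and forwards to the decreasing word. Crossing the wires with equal labels at the end completes a red--blue arrangement.

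A \emph{tile} of size $(u,v)$ has words $U$ and $V$ of lengths $u,v\ge2$, a sequence of swaps from $UV$ to $VU$, and a monotone path. The path starts in position $u$ or $u+1$, and ends in position $v$ or $v+1$. Only the words have to agree, so individual wires may move between $U$ and $V$.

With $U=(-1,-1)$ and $V=(1,1)$, swap the positions $(2,3)$, $(1,2)$, $(3,4)$, $(2,3)$. Start the path in position $3$ and let it turn at the second swap. This is a tile of size $(2,2)$ with one color change.

\textbf{Enlarging a tile.} Given a tile with $T$ color changes and an integer $c\ge1$, take a new negative letter $y$ smaller than all others. Put
\[
U'=y^cU,\qquad V'=V^cU.
\]
We transform $U'V'$ in $c$ rounds. Before round $j$, the word is $y^{c-j+1}\,V^{j-1}\,U\,V^{c-j+1}\,y^{j-1}\,U$. Apply the old tile to the first $U$ and the $V$ after it. Then move the last of the leading letters $y$ across $V^jUV^{c-j}$. After $c$ rounds, the word is $V^cUy^cU=V'U'$.

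The path follows the old tile, ending on the first letter of $U$ or just before it. It turns onto $y$ when $y$ passes. It leaves $y$ where the next copy of the old path starts, which is on the last letter of $U$ or just after it. In the last round it stays on $y$, and so ends in position $|V'|+1$. We obtain a tile with at least $cT$ color changes. Reversing all words and negating all labels exchanges the two sizes, which gives a tile of size $(cv+u,\;u+c)$.

\textbf{Iterating.} This operation divides $T/(uv)$ by at most
\[
\Big(1+\frac{u}{cv}\Big)\Big(1+\frac cu\Big).
\]
For $u\ge v$, choose $c=\lceil u/\sqrt v\,\rceil$. The factor is then at most $(1+2/\sqrt v)^2$. The new sizes satisfy $u'\ge2u$ and $u'\ge v'\ge u$. Starting from size $(2,2)$, the values of $v$ thus grow at least geometrically, and the product of the factors converges. So the successive tiles satisfy $T_i\ge\rho u_iv_i$ for a constant $\rho>0$.

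Given $N\ge2$, choose $i$ with $u_i\le N<u_{i+1}$, and note that $u_{i+1}\le3u_iv_i$. Enlarge the $i$th tile with $c=\lceil N/v_i\rceil$, which gives sizes at most $(3N,4u_i)$. Enlarge again with $c=\lceil N/u_i\rceil$. The result has at most $15N$ wires and at least $\rho N^2$ color changes.

The statement on PI follows from Lemma~\ref{lem:convert}. Further curves can be added to reach exactly $k$ of each color, since every step already switches both states.
\end{proof}
\end{thm}

\section{Remaining questions}

Our upper bound uses recurrence and compactness, so it gives no rate. It would be interesting to know whether $\tau_d(N)$ is at most $N^d/C^{\sqrt{\log N}}$ for some $C>1$, which would match the form of the lower bound of~\cite{BRS04}. For $n\ge3$, we also do not know whether $m(n,k)=k^{n-o(1)}$. The lifting in Proposition~\ref{prop:lower} holds one coordinate fixed for a long time, which a greedy run cannot do while that state is improvable.

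Particular ways of selecting actions can be much faster. For instance, with two states, always taking an action of largest advantage needs only $O(k)$ steps~\cite{Mus25}.

Finally, we do not settle whether $m(n,k)=o(k^n/n)$ for fixed $k$. Our argument needs many hyperplanes to cross each line, and with $k=2$ an edge of the policy cube offers only two. The matrix relaxation studied in~\cite{GHDJ14} is another approach to that case.

\section{Summary}

For discounted and terminating total-reward MDPs with a fixed number $n\ge2$ of states, Theorem~\ref{thm:PI} shows that Greedy PI visits a vanishing fraction of the $k^n$ policies as $k$ grows. It follows from Theorem~\ref{thm:turns}, which bounds the number of turns of a monotone path in a generic hyperplane arrangement by $o(N^d)$, for every fixed $d\ge2$. Theorem~\ref{thm:pseudo} shows that pseudolines admit quadratically many turns. For two states, the answer to Problem~\ref{pb} is therefore of strictly smaller order than the answer to its Holt--Klee relaxation.

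\begin{thebibliography}{HGDJ14}

\bibitem[ACD+20]{ACD20} K.~Ashutosh, S.~Consul, B.~Dedhia, P.~Khirwadkar, S.~Shah and S.~Kalyanakrishnan. Lower bounds for policy iteration on multi-action MDPs. arXiv:2009.07842, 2020.

\bibitem[AZ99]{AZ99} N.~Amenta and G.~M. Ziegler. Deformed products and maximal shadows of polytopes. \emph{Contemporary Mathematics}, 223:57--90, 1999.

\bibitem[BRS+04]{BRS04} J.~Balogh, O.~Regev, C.~Smyth, W.~Steiger and M.~Szegedy. Long monotone paths in line arrangements. \emph{Discrete \& Computational Geometry}, 32:167--176, 2004.

\bibitem[EG89]{EG89} H.~Edelsbrunner and L.~J. Guibas. Topologically sweeping an arrangement. \emph{Journal of Computer and System Sciences}, 38:165--194, 1989.

\bibitem[Eln97]{Eln97} S.~Elnitsky. Rhombic tilings of polygons and classes of reduced words in Coxeter groups. \emph{Journal of Combinatorial Theory, Series A}, 77:193--221, 1997.

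\bibitem[ES12]{ES12} G.~Elek and B.~Szegedy. A measure-theoretic approach to the theory of dense hypergraphs. \emph{Advances in Mathematics}, 231:1731--1772, 2012.

\bibitem[Fea10]{Fea10} J.~Fearnley. Exponential lower bounds for policy iteration. In \emph{Proceedings of ICALP}, 2010.

\bibitem[FGT05]{FGT05} S.~Felsner, B.~G\"artner and F.~Tschirschnitz. Grid orientations, $(d,d+2)$-polytopes, and arrangements of pseudolines. \emph{Discrete \& Computational Geometry}, 34:411--437, 2005.

\bibitem[GHDJ14]{GHDJ14} B.~Gerencs\'er, R.~Hollanders, J.-C. Delvenne and R.~M. Jungers. A complexity analysis of Policy Iteration through combinatorial matrices arising from Unique Sink Orientations. arXiv:1407.4293, 2014.

\bibitem[GS24]{GS24} H.~Graf and R.~Sauer. \"Uber dreifache Geradensysteme in der Ebene, welche Dreiecksnetze bilden. \emph{Sitzungsberichte der Bayerischen Akademie der Wissenschaften}, 1924.

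\bibitem[HDJ12]{HDJ12} R.~Hollanders, J.-C. Delvenne and R.~M. Jungers. The complexity of Policy Iteration is exponential for discounted Markov Decision Processes. In \emph{Proceedings of the 51st IEEE Conference on Decision and Control}, 2012.

\bibitem[HGDJ14]{HGDJ14} R.~Hollanders, B.~Gerencs\'er, J.-C. Delvenne and R.~M. Jungers. Improved bound on the worst case complexity of Policy Iteration. arXiv:1410.7583, 2014.

\bibitem[Loe75]{Loe75} P.~A. Loeb. Conversion from nonstandard to standard measure spaces and applications in probability theory. \emph{Transactions of the American Mathematical Society}, 211:113--122, 1975.

\bibitem[M+25]{Mus25} A.~Mustafin et al. Geometric re-analysis of classical MDP solving algorithms. arXiv:2503.04203, 2025.

\bibitem[Mat91]{Mat91} J.~Matou\v{s}ek. Lower bounds on the length of monotone paths in arrangements. \emph{Discrete \& Computational Geometry}, 6:129--134, 1991.

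\bibitem[MS99]{MS99} Y.~Mansour and S.~Singh. On the complexity of policy iteration. In \emph{Proceedings of UAI}, 1999.

\bibitem[Put94]{Put94} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem[RT03]{RT03} R.~Radoi\v{c}i\'c and G.~T\'oth. Monotone paths in line arrangements. \emph{Computational Geometry}, 24:129--134, 2003.

\bibitem[ZY26]{ZY26} H.~Zhong and Y.~Ye. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147, 2026.

\end{thebibliography}

\end{document}
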